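# Convergence of Randomized Least Squares Monte Carlo via a Pathwise Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main convergence theorem of Herrera, Krach, Ruyssen and Teichmann: least squares Monte Carlo with a randomized neural network converges to the price of the Bermudan option. The idea is to split the realized cash flow on each path into the true continuation value, martingale noise and a controlled remainder, and to measure all errors on the sample itself. No earlier convergence theorem for least squares Monte Carlo is used. The proof needs only a square integrable payoff, and it applies to the unmodified algorithm even when payoff and fitted continuation value can tie. It gives almost sure and $L^2$ convergence, in sample and out of sample, whenever the number of basis functions $K$ and the number of paths $m$ satisfy $K\to\infty$ and $K/m\to0$.

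## 1 Introduction

Pricing a Bermudan option is an optimal stopping problem. The method of Longstaff and Schwartz (2001) solves it backward in time, by regressing simulated future cash flows on basis functions of the current state. Herrera et al. (2024) take the neurons of a randomly drawn hidden layer as basis functions, and call the result randomized least squares Monte Carlo (RLSM). Their Theorem 1 says that the computed price tends to the true price $U_0$ as $K$ and $m$ grow. Their Appendix A makes this precise in three statements, each valid for almost every draw of the hidden layer.

- **(H1)** The price $U_0^K$ computed with exact expectations tends to $U_0$ as $K\to\infty$.
- **(H2)** For fixed $K$, the in-sample Monte Carlo price $U_0^{K,m}$ tends to $U_0^K$ almost surely, provided that ties between the payoff and the idealized regression have probability zero.
- **(H3)** If the payoff is non-negative with a moment of order $p>2$, and payoffs and networks are truncated at level $m^{1/8}$, then $\mathbb E|U_0^{K,m}-U_0|\to0$.

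After proving an approximation theorem for random networks, they deduce (H1) and (H2) from Clément et al. (2002), and (H3) from the error estimates of Zanger (2020). The obstacle behind the extra hypotheses is that the same paths are used at every date. The regression targets are therefore dependent, and they are discontinuous in the coefficients fitted at later dates.

In this paper, we handle this obstacle directly. A deterministic inequality reduces the problem to one noise term, in which the fitted coefficients only switch martingale increments on or off. There are $e^{o(m)}$ ways to set the switches, so a union bound shows that the regression removes this noise.

This one argument replaces both earlier routes and needs none of their extra hypotheses. Beyond textbook probability, it uses only the classical theorem of Hornik (1991) on deterministic networks, which the original proof also uses.

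## 2 Optimal stopping via randomized least squares Monte Carlo

### 2.1 Option price and continuation values

Under the pricing measure $\mathbb Q$, let $X=(X_0,\dots,X_N)$ be a Markov process in $\mathbb R^d$ with a fixed starting point and natural filtration $(\mathcal F_n)$. For a payoff function $g$ and a discount factor $\alpha>0$, put $Z_n=\alpha^ng(X_n)$. We assume $\mathbb E[Z_n^2]<\infty$ for all $n$. All quantities are discounted to time $0$. The option values $U_n$ and the continuation values $Q_n$ are

$$
U_N=Z_N,\qquad Q_n=\mathbb E[U_{n+1}\mid\mathcal F_n],\qquad U_n=\max(Z_n,Q_n).
$$

By the Markov property we can fix versions in which $Q_n$ is a Borel function of $X_n$.

### 2.2 Random basis functions

Let $\sigma:\mathbb R\to\mathbb R$ be bounded, continuous and non-constant. Continuity is removed in Appendix B.3. The basis functions are

$$
\phi_k(x)=\sigma(a_k^\top x+b_k),\qquad k\ge1,
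$$

where the hidden weights $(a_k,b_k)\in\mathbb R^{d+1}$ are independent standard Gaussian vectors, independent of all paths. Nothing below changes if the constant $1$ is placed at the head of this list. For given $K$ we write $\phi=(\phi_1,\dots,\phi_K)^\top$.

### 2.3 Algorithm

Any thresholds $f_1,\dots,f_{N-1}$ define decisions $I_n$ to continue and cash flows $p_n$ by

$$
I_n=\mathbf 1_{\{Z_n<f_n\}},\qquad p_N=Z_N,\qquad p_n=(1-I_n)Z_n+I_np_{n+1}. \tag{1}
$$

Let the training paths $X^1,X^2,\dots$ and the evaluation paths $\tilde X^1,\tilde X^2,\dots$ be independent copies of $X$.

> **Algorithm 1 (RLSM, Herrera et al., 2024).**
>
> 1. For $n=N-1,\dots,1$, choose $\theta_n\in\mathbb R^K$ minimizing $\sum_{i=1}^m\big(\theta_n^\top\phi(X_n^i)-p_{n+1}(X^i)\big)^2$. Set $f_n=\theta_n^\top\phi(X_n)$ and define $p_n$ by (1).
> 2. Return $p_0^{K,m}=\max\big(Z_0,\frac1m\sum_{i=1}^mp_1(\tilde X^i)\big)$.

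If the minimizer is not unique, any measurable choice is allowed.

### 2.4 Guarantees of convergence

**Theorem 1 (informal).** *If $K\to\infty$ and $K/m\to0$, the output of Algorithm 1 converges to $U_0$, almost surely and in $L^2$. The error also vanishes if first $m\to\infty$ and then $K\to\infty$. The same holds for the price computed on the training paths.*

The formal statement is Theorem 6, and Appendix A contains its whole proof. It includes (H1). The statements (H2) and (H3) are no longer needed, but Appendix B proves them too, so that no part of the original theorem is lost. Appendix B.4 shows that some restriction on $K$ relative to $m$ is unavoidable, also in (H3).

### 2.5 Possible extensions

In Appendix A, the Markov property and the form of the $\phi_k$ serve only to show that the approximation error tends to zero. Theorem 6 therefore holds for path-dependent payoffs and for any sequences of adapted, square integrable basis functions whose spans approximate the $Q_n$. This includes the classical Longstaff–Schwartz method with a total basis, and RLSM with the whole past as input. We do not treat the separate results of Herrera et al. on fitted Q-iteration and on approximation by recurrent networks.

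## 3 Related work

### 3.1 Convergence of backward induction

Clément et al. (2002) prove convergence for a fixed basis when there are no ties, and Stentoft (2004) lets the basis grow with the sample under further regularity assumptions. The closest earlier works are Egloff (2005) and Zanger (2020). They allow ties, and they control errors in $L^2(\mathbb Q)$ through empirical process theory for classes of finite Vapnik–Chervonenkis dimension. Egloff's consistency theorem truncates the payoff and uses uniformly bounded convex classes. Zanger's estimate, as applied in (H3), uses truncation and a moment of order $p>2$.

We avoid covering numbers and any change to the algorithm because we never ask the fitted functions to converge in $L^2(\mathbb Q)$. Their values on the training paths suffice. As far as we know, convergence of the unmodified algorithm under the sole growth condition $K/m\to0$ is new. The same ratio governs the look-ahead bias studied by Woo et al. (2018) in the absence of ties.

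### 3.2 Martingales and empirical norms

The ingredients have precedents, and our contribution is their combination. Lemma 3 is a pathwise form of the error propagation estimates of Clément et al. (2002) and Egloff (2005). Subtracting the martingale part of the option value comes from the dual method of Rogers (2002) and Haugh and Kogan (2004). Alfonsi et al. (2026) use the case of exact thresholds to motivate a control variate. Lemor et al. (2006) propagate errors in empirical norms for backward stochastic differential equations.

Lemma 4 is Schläfli's count of regions; see Cover (1965). Counting patterns and exchanging two samples are ideas of Vapnik and Chervonenkis (1971), whose theory Egloff applied to stopping rules. Lemma 5 combines a standard Gaussian linearization, as in Hsu et al. (2012), with the truncation of noise used in consistency proofs for least squares (van de Geer, 2000).

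### 3.3 Randomized neural networks

Universality of random hidden layers is well known (Huang et al., 2006; Hart et al., 2020; Neufeld and Schmocker, 2023). Lemma 2 rests on the same idea as the proofs of Hart et al. and of Herrera et al., namely that random weights eventually come close to any prescribed weights. We only shorten the argument.

## 4 Conclusion

The convergence of RLSM follows from one pathwise inequality and one union bound. The inequality treats the idealized and the implementable algorithm together. The union bound handles both the reuse of the training paths and the passage to the evaluation paths. Assumptions on ties, higher moments, truncation and invertibility of the regression matrices are all unnecessary.

## Appendix A. Convergence of RLSM

### A.1 Definitions

We regard random variables as functions on path space. Let $\mathbb Q_m$ be the empirical measure of $X^1,\dots,X^m$. The norms of $L^2(\mathbb Q)$ and $L^2(\mathbb Q_m)$ are $\|\cdot\|$ and $\|\cdot\|_m$. Under $\mathbb Q_m$ we identify a function with its vector $y\in\mathbb R^m$ of values on the training paths. Thus $\|y\|_m^2=|y|^2/m$, where $|\cdot|$ is the Euclidean norm.

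Let $V_0^K$ be the space of constants, and let $V_n^K=\operatorname{span}\{\phi_1(X_n),\dots,\phi_K(X_n)\}$ for $1\le n<N$. The approximation error is

$$
\varepsilon_K=\max_{0\le n<N}\ \min_{h\in V_n^K}\|h-Q_n\|.
$$

The martingale increments $D_k=U_{k+1}-Q_k$ are square integrable and satisfy $\mathbb E[D_k\mid\mathcal F_k]=0$. Given decisions as in (1), we define the noise

$$
\xi_n=\sum_{k=n}^{N-1}I_{n+1}\cdots I_k\,D_k,\qquad 0\le n<N,
$$

where an empty product equals $1$.

### A.2 Theoretical description of RLSM

Let $\mu$ be $\mathbb Q$ or $\mathbb Q_m$, and let $\Pi_n$ be the orthogonal projection onto $V_n^K$ in $L^2(\mu)$. Run (1) backward with

$$
f_n=\Pi_np_{n+1},\qquad n=N-1,\dots,0, \tag{2}
$$

and return $\max(Z_0,f_0)$. Note that $f_0$ is the mean of $p_1$ under $\mu$.

For $\mu=\mathbb Q$ this is the *idealized algorithm*, with price $U_0^K$. Herrera et al. write it with $\mathbb E[p_{n+1}\mid\mathcal F_n]$ in place of $p_{n+1}$, which has the same projection.

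For $\mu=\mathbb Q_m$ it is the *implementable algorithm*, with price $U_0^{K,m}$, and we write $\hat\Pi_n$ for the projection. Its thresholds are those of Algorithm 1. The prices $U_0^{K,m}$ and $p_0^{K,m}$ differ only in the paths over which $p_1$ is averaged.

### A.3 Preliminary results

We use the following case of Hornik (1991, Theorem 1). *If $\sigma$ is bounded, continuous and non-constant, and $\pi$ is a finite Borel measure on $\mathbb R^d$, then the functions $x\mapsto\sigma(a^\top x+b)$, $(a,b)\in\mathbb R^{d+1}$, span a dense subspace of $L^2(\pi)$.*

**Lemma 2.** *For almost every draw of the hidden weights, the $\phi_k$ span a dense subspace of $L^2(\pi)$ for every finite Borel measure $\pi$ on $\mathbb R^d$. In particular, $\varepsilon_K\to0$.*

*Proof.* Almost surely, every ball with rational centre and radius contains some $(a_k,b_k)$, so the weights are dense in $\mathbb R^{d+1}$. By dominated convergence, the map $(a,b)\mapsto\sigma(a^\top\cdot+b)$ is continuous into $L^2(\pi)$. The closed span of the $\phi_k$ therefore contains all these functions, and Hornik's theorem applies. For the last claim, take for $\pi$ the law of $X_n$. ∎

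The next lemma holds on each path separately, so the thresholds may depend on the sample in any way.

**Lemma 3.** *For arbitrary thresholds in (1) and $0\le n<N$,*

$$
|p_{n+1}-Q_n-\xi_n|\le\sum_{k=n+1}^{N-1}|f_k-Q_k|.
$$

*Proof.* Put $R_n=p_{n+1}-Q_n-\xi_n$. Then $R_{N-1}=0$. For $1\le n<N$ we have $\xi_{n-1}=D_{n-1}+I_n\xi_n$ and $Q_{n-1}+D_{n-1}=\max(Z_n,Q_n)$. With (1) this gives

$$
R_{n-1}=I_nR_n+\big[(1-I_n)Z_n+I_nQ_n-\max(Z_n,Q_n)\big].
$$

The bracket vanishes unless $Q_n<Z_n<f_n$ or $f_n\le Z_n<Q_n$. In these cases its absolute value is $|Z_n-Q_n|\le|f_n-Q_n|$. Hence $|R_{n-1}|\le|R_n|+|f_n-Q_n|$, and the claim follows by backward induction. ∎

**Lemma 4.** *Let $1\le K\le M$, $z_1,\dots,z_M\in\mathbb R$ and $v_1,\dots,v_M\in\mathbb R^K$. As $\theta$ ranges over $\mathbb R^K$, the pattern $(\mathbf 1_{\{z_i<\theta^\top v_i\}})_{i\le M}$ takes at most $(eM/K)^K$ values.*

*Proof.* Ignore the indices with $v_i=0$, and choose one $\theta$ for each pattern. After all $z_i$ are increased slightly, the chosen points keep their patterns and lie on none of the hyperplanes $\{\theta^\top v_i=z_i\}$. They then lie in distinct regions cut out by these hyperplanes.

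Let $r(M,K)$ be the largest number of regions that at most $M$ hyperplanes cut out of $\mathbb R^K$, with $r(0,K)=r(M,0)=1$. A new hyperplane adds one region for each piece into which the others cut it. So $r(M,K)\le r(M-1,K)+r(M-1,K-1)$, and induction gives

$$
r(M,K)\le\sum_{j=0}^K\binom Mj\le\Big(\frac MK\Big)^K\Big(1+\frac KM\Big)^M\le\Big(\frac{eM}K\Big)^K.\qquad∎
$$

**Lemma 5.** *Let $(W^i,Y^i)_{i\ge1}$ be i.i.d., with $Y^i$ real, square integrable and $\mathbb E[Y^i\mid W^i]=0$. Let $c_m=o(m)$ be deterministic. For each $m$, let $\mathcal A_m$ be a list of at most $e^{c_m}$ matrices of size $m\times m$, measurable with respect to $W^1,\dots,W^m$, each with operator norm at most $1$ and rank at most $c_m$. Then, with $Y=(Y^1,\dots,Y^m)^\top$,*

$$
\max_{A\in\mathcal A_m}\|AY\|_m\to0\quad\text{almost surely.}
$$

*Proof.* Suppose first that $|Y^i|\le1$, and condition on $W^1,\dots,W^m$. The matrices are then fixed, and the $Y^i$ are independent and centred. Hoeffding's lemma gives $\mathbb E_Y e^{v^\top Y}\le e^{|v|^2/2}$ for all $v\in\mathbb R^m$. With an independent standard Gaussian vector $G\in\mathbb R^m$,

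$$
\mathbb E_Y\,e^{|AY|^2/4}=\mathbb E_G\mathbb E_Y\,e^{G^\top AY/\sqrt2}\le\mathbb E_G\,e^{|A^\top G|^2/4}\le2^{c_m/2}.
$$

The last step holds because $|A^\top G|$ is at most the length of the projection of $G$ onto the range of $A$. Markov's inequality and a union bound give, for every $\delta>0$,

$$
\mathbb Q\Big[\max_{A\in\mathcal A_m}\|AY\|_m>\delta\Big]\le e^{2c_m-m\delta^2/4}.
$$

This is summable in $m$. By the Borel–Cantelli lemma and scaling, the claim holds for bounded $Y^i$.

In general, put $Y_t^i=Y^i\mathbf 1_{\{|Y^i|>t\}}-\mathbb E[Y^i\mathbf 1_{\{|Y^i|>t\}}\mid W^i]$ for $t\in\mathbb N$. The variables $Y^i-Y_t^i$ are conditionally centred and bounded by $2t$. The bounded case and the strong law of large numbers give, almost surely,

$$
\limsup_m\max_{A\in\mathcal A_m}\|AY\|_m\le\lim_m\|Y_t\|_m\le\mathbb E\big[|Y^1|^2\mathbf 1_{\{|Y^1|>t\}}\big]^{1/2}.
$$

Let $t\to\infty$. ∎

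Our lists will be indexed by the patterns of Lemma 4. They are measurable, because the set of $(z_i,v_i)_{i\le M}$ for which a given pattern occurs is the projection of a countable union of compact sets.

### A.4 Convergence result

**Theorem 6.** *For almost every draw of the hidden weights, $\varepsilon_K\to0$ and the following statements hold. Here $P^{K,m}$ denotes either $U_0^{K,m}$ or $p_0^{K,m}$.*

1. *For every $K$, $\ |U_0^K-U_0|\le2^{N-1}\varepsilon_K$.*
2. *For every $K$, $\ \limsup_m|P^{K,m}-U_0|\le2^{N-1}\varepsilon_K$ almost surely. The same holds with the $L^2$ norm in place of the absolute value.*
3. *For every sequence with $K_m\to\infty$ and $K_m/m\to0$, $\ P^{K_m,m}\to U_0$ almost surely and in $L^2$.*

*Proof.* Fix weights as in Lemma 2.

*Step 1: one estimate for both algorithms.* Let $e_n=\|f_n-Q_n\|_{L^2(\mu)}$. By (2),

$$
f_n-Q_n=(\Pi_nQ_n-Q_n)+\Pi_n\xi_n+\Pi_n(p_{n+1}-Q_n-\xi_n).
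$$

Projections do not increase norms, so Lemma 3 gives $e_n\le\rho+\sum_{k=n+1}^{N-1}e_k$, where

$$
\rho=\max_{0\le n<N}\Big(\|\Pi_nQ_n-Q_n\|_{L^2(\mu)}+\|\Pi_n\xi_n\|_{L^2(\mu)}\Big).
$$

By backward induction, $e_n\le2^{N-1-n}\rho$. Since $U_0=\max(Z_0,Q_0)$,

$$
|\max(Z_0,f_0)-U_0|\le e_0\le2^{N-1}\rho. \tag{3}
$$

For $\mu=\mathbb Q$, each $I_k$ is $\mathcal F_k$-measurable. Hence $\mathbb E[\xi_n\mid\mathcal F_n]=0$, so $\Pi_n\xi_n=0$ and $\rho=\varepsilon_K$. This proves part 1.

For parts 2 and 3, fix $K$ and use $K_m$ basis functions, where $K_m/m\to0$ and $K_m\ge K$ for large $m$. It suffices to show that

$$
\big(|P^{K_m,m}-U_0|-2^{N-1}\varepsilon_K\big)^+\to0\quad\text{almost surely and in }L^2. \tag{4}
$$

Indeed, part 2 is the case $K_m=K$, and in part 3 we may take $K$ arbitrarily large.

*Step 2: the training paths.* Let $h_n\in V_n^K$ be closest to $Q_n$ in $L^2(\mathbb Q)$. By the strong law, almost surely,

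$$
\limsup_m\|\hat\Pi_nQ_n-Q_n\|_m\le\lim_m\|h_n-Q_n\|_m\le\varepsilon_K. \tag{5}
$$

For arbitrary coefficients $\theta=(\theta_1,\dots,\theta_{N-1})$, let $I_n^\theta$ and $p_n^\theta$ be given by (1) with $f_n=\theta_n^\top\phi(X_n)$. We apply Lemma 4 at each date. On any $2m$ or fewer paths, the number of possible arrays of decisions is, for large $m$, at most

$$
(2em/K_m)^{NK_m}=e^{o(m)}. \tag{6}
$$

Fix $0\le n\le k<N$. Apply Lemma 5 with $W^i=(X_0^i,\dots,X_k^i)$, $Y^i=D_k(X^i)$ and the matrices

$$
\hat\Pi_n\operatorname{diag}\big((I^\theta_{n+1}\cdots I^\theta_k)(X^i)\big)_{i\le m},\qquad\theta\text{ arbitrary}.
$$

This family depends only on the paths up to time $k$. Its members have norm at most $1$ and rank at most $K_m$, and (6) bounds their number. The fitted coefficients select one of them. Summing over $k$, we obtain

$$
\|\hat\Pi_n\xi_n\|_m\to0\quad\text{almost surely.} \tag{7}
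$$

Now (3), (5) and (7) give the almost sure part of (4) for $U_0^{K_m,m}$.

*Step 3: the evaluation paths.* Order paths lexicographically, and let $W^i=(X^{i,-},X^{i,+})$ be the pair $X^i,\tilde X^i$ in increasing order. Put $s^i=1,0,-1$ according as $X^i$ is greater than, equal to or smaller than $\tilde X^i$. Exchanging the two paths preserves their joint law, fixes $W^i$ and changes the sign of $s^i$. So $\mathbb E[s^i\mid W^i]=0$. The variable

$$
H^i=1+\max_n|Z_n(X^i)|+\max_n|Z_n(\tilde X^i)|
$$

is a square integrable function of $W^i$. For every $\theta$,

$$
p_1^\theta(X^i)-p_1^\theta(\tilde X^i)=w_i^\theta s^iH^i,\qquad\text{where } w_i^\theta=\frac{p_1^\theta(X^{i,+})-p_1^\theta(X^{i,-})}{H^i}\in[-1,1].
$$

Apply Lemma 5 with $Y^i=s^iH^i$ and the matrices $\hat\Pi_0\operatorname{diag}(w_i^\theta)_{i\le m}$. They depend only on the $W^i$, their norm and rank are at most $1$, and (6) bounds their number. Since $\hat\Pi_0$ takes the average,

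$$
\sup_\theta\Big|\frac1m\sum_{i=1}^m\big(p_1^\theta(X^i)-p_1^\theta(\tilde X^i)\big)\Big|\to0\quad\text{almost surely.}
$$

Hence $p_0^{K_m,m}-U_0^{K_m,m}\to0$, and the almost sure part of (4) holds for both prices.

Finally, both prices are bounded in absolute value by $\frac1m\sum_{i\le m}H^i$, which converges in $L^2$. Their squares are thus uniformly integrable, and (4) holds in $L^2$ as well. ∎

## Appendix B. Convergence under the assumptions of Herrera et al.

Nothing in this appendix is used in Appendix A. Except in B.3, we fix weights as in Lemma 2.

### B.1 Convergence to the idealized price

This is (H2). The proof is a shortened form of the induction of Clément et al. (2002).

**Proposition 7.** *Fix $K$. If the idealized thresholds satisfy $\mathbb Q[f_n=Z_n]=0$ for $1\le n<N$, then $U_0^{K,m}\to U_0^K$ almost surely.*

*Proof.* Write $f_n,p_n$ for the idealized quantities and $\hat f_n,\hat p_n$ for the implementable ones. We show by backward induction that $\|\hat p_n-p_n\|_m\to0$ almost surely. The case $n=N$ is trivial, and the case $n=1$ gives the result.

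Assume the claim for $n+1$. We have

$$
\hat f_n-f_n=\hat\Pi_n(\hat p_{n+1}-p_{n+1})+\hat\Pi_n(p_{n+1}-f_n).
$$

Take an orthonormal basis of $V_n^K$ in $L^2(\mathbb Q)$. Almost surely it spans $V_n^K$ on the sample too. By the strong law, its empirical Gram matrix tends to the identity, and its empirical inner products with $p_{n+1}-f_n$ tend to $0$. So both terms on the right tend to $0$, and $\|\hat f_n-f_n\|_m\to0$.

The two decisions at date $n$ can differ only if $|Z_n-f_n|\le|\hat f_n-f_n|$. With $\Gamma=|Z_n-p_{n+1}|$, it follows that for every $t\in\mathbb N$,

$$
|\hat p_n-p_n|\le|\hat p_{n+1}-p_{n+1}|+t|\hat f_n-f_n|+\Gamma\mathbf 1_{\{\Gamma>t|Z_n-f_n|\}}.
$$

By the strong law, $\limsup_m\|\hat p_n-p_n\|_m\le\|\Gamma\mathbf 1_{\{\Gamma>t|Z_n-f_n|\}}\|$. Since ties have probability zero, this bound tends to $0$ as $t\to\infty$. ∎

### B.2 Convergence of the truncated algorithm

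Let $\lambda_m\to\infty$, and let $T_n$ clip its argument to $[-\alpha^n\lambda_m,\alpha^n\lambda_m]$. This is truncation at level $\lambda_m$ before discounting. The truncated algorithm runs (1) with payoffs $\bar Z_n=T_nZ_n$ and thresholds $f_n=T_n(\theta_n^\top\phi(X_n))$. We call its cash flows $\bar p_n$, and let $f_0$ be the mean of $\bar p_1$ on the training paths. The network can be truncated after or during the fit, so we allow either rule:

- (i) $\theta_n$ minimizes $\|\theta^\top\phi(X_n)-\bar p_{n+1}\|_m^2$;
- (ii) $\theta_n$ minimizes $\|T_n(\theta^\top\phi(X_n))-\bar p_{n+1}\|_m^2$ up to a tolerance $\eta_m\to0$.

**Proposition 8.** *If $K_m\to\infty$ and $K_m/m\to0$, the in-sample and out-of-sample prices of the truncated algorithm converge to $U_0$, almost surely and in $L^2$.*

The choice $\lambda_m=m^{1/8}$ gives (H3), without its sign and moment assumptions.

*Proof.* All limits are almost sure. For fixed $F\in L^2(\mathbb Q)$ we have $\|F-T_nF\|_m\to0$. Indeed, for every $t$ this norm is eventually at most $\|F\mathbf 1_{\{|F|>t\}}\|_m$, to which the strong law applies. In particular, $\Delta=\max_k|Z_k-\bar Z_k|$ satisfies $\|\Delta\|_m\to0$.

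The truncated decisions are those of (1) with the original payoffs and the thresholds $f_k+Z_k-\bar Z_k$. So Lemma 3 gives

$$
|\bar p_{n+1}-Q_n-\xi_n|\le\sum_{k=n+1}^{N-1}|f_k-Q_k|+N\Delta. \tag{8}
$$

The algorithm continues at date $k$ exactly when $\bar Z_k<\alpha^k\lambda_m$ and $\bar Z_k<\theta_k^\top\phi(X_k)$. Hence the count (6), the limit (7) and Step 3 of the proof of Theorem 6 remain valid. It therefore suffices to show that $e_n=\|f_n-Q_n\|_m\to0$ for all $n$, which we do by backward induction.

Suppose that $e_k\to0$ for $k>n$. By (8), $\|\bar p_{n+1}-Q_n-\xi_n\|_m\to0$. Together with (7), and with (5) for every $K$, this gives $\|\hat\Pi_n\bar p_{n+1}-Q_n\|_m\to0$. This settles the case $n=0$. It also settles rule (i), since $T_n$ is $1$-Lipschitz and $\|T_nQ_n-Q_n\|_m\to0$.

For rule (ii), fix $K$ and take $h_n$ as in (5). It is bounded, so for large $m$ it is one of the truncated networks. Let $B_\pm$ be the set of training paths on which $\pm\theta_n^\top\phi(X_n)>\alpha^n\lambda_m$. Then $f_n-h_n$ lies in the space $S\subset\mathbb R^m$ spanned by

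$$
h_n,\qquad\mathbf 1_{B_+}-\mathbf 1_{B_-},\qquad\phi_j(X_n)\mathbf 1_{(B_+\cup B_-)^c}\quad(j\le K_m).
$$

This space has dimension at most $K_m+2$. By Lemma 4, it belongs to a list of $e^{o(m)}$ spaces determined by the states at date $n$. The proof of (7), with the projections onto all these spaces in place of $\hat\Pi_n$, gives $\|\Pi_S\xi_n\|_m\to0$.

Expanding $\|f_n-\bar p_{n+1}\|_m^2\le\|h_n-\bar p_{n+1}\|_m^2+\eta_m$ yields

$$
\|f_n-h_n\|_m^2\le2\|f_n-h_n\|_m\,\|\Pi_S(\bar p_{n+1}-h_n)\|_m+\eta_m.
$$

Therefore

$$
\|f_n-h_n\|_m\le2\|\Pi_S(\bar p_{n+1}-h_n)\|_m+\sqrt{\eta_m}\le2\|Q_n-h_n\|_m+o(1).
$$

So $\limsup_me_n\le3\varepsilon_K$ for every $K$, and $e_n\to0$. ∎

### B.3 Discontinuous activation functions

The proof of Herrera et al. uses Lipschitz continuity of the neurons, but their definitions ask only that $\sigma$ be bounded. Our results also hold for every bounded Borel function $\sigma$ that is not Lebesgue-a.e. constant. We only have to prove the almost sure density in Lemma 2 for one fixed $\pi$.

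The $\phi_k$ are i.i.d. in the separable space $L^2(\pi)$, so they are almost surely dense in the support of their law. On this event, let $h$ be orthogonal to every $\phi_k$. Then $h$ is orthogonal to that support, and hence to $\sigma(a^\top\cdot+b)$ for Lebesgue-a.e. $(a,b)$. Integrating in $b$ gives the same for $\sigma_\delta(u)=\int_u^{u+\delta}\sigma(v)\,dv$. As $\sigma_\delta$ is bounded and continuous, the orthogonality extends to all $(a,b)$. By Lebesgue's differentiation theorem, $\sigma_\delta$ is non-constant for some $\delta>0$. Hornik's theorem for $\sigma_\delta$ now gives $h=0$.

### B.4 The growth of $K$ must be restricted

Take $N=2$, $\alpha=1$, $\sigma=\tanh$, $g(x)=x^+$ and $X_0=0$, with $X_1,X_2$ independent and uniform on $[0,1]$. Then $U_0=\mathbb E\max(X_1,\frac12)=\frac58$.

Fix $m$. The points $X_1^i$ are almost surely distinct. By Lemma 2 for their empirical measure, the regression interpolates for all large $K$, and then $p_1=\max(X_1,X_2)$ on every training path. Bounded convergence gives

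$$
\lim_{K\to\infty}\mathbb E\,U_0^{K,m}=\mathbb E\max(X_1,X_2)=\tfrac23>U_0\qquad\text{for every }m.
$$

With exact minimization, truncation at a level $\lambda\ge1$ changes nothing here.

Thus (H3) cannot be read as an unrestricted double limit. Its original proof absorbs the Vapnik–Chervonenkis dimension $\nu$ of the networks into a constant, although $\nu$ depends on $K$. If this dependence is kept, the bound used there tends to zero only when $\nu\log m=o(\sqrt m)$. For linearly independent basis functions $\nu\ge K$, so this range is contained in the range $K=o(m)$ of Theorem 6 and Proposition 8.
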